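\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\SSS}{\mathcal S}
\newcommand{\SV}{\mathcal V}
\newcommand{\SF}{\mathcal F}
\newcommand{\SG}{\mathcal G}
\newcommand{\isdef}{\triangleq}

\begin{document}

\title{An Elementary Proof of Safety and Stability\\
for Constraint-Lifting Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Portella Delgado and Goel that their constraint-lifting controller keeps the state in a prescribed open box and drives it to a desired rest point.
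The setting is an exactly known two-level system whose input matrices are nonsingular in the box and whose drift vanishes at the target.
Safety follows from a one-line energy balance.
Convergence follows by comparing the energy at instants when the system is almost at rest with the energy one unit of time later.
The proof uses no invariance principle, no Barbalat lemma, and no second Lyapunov function.
It applies to all positive gains and to dynamics that are merely continuous, and it contains the original theorem as a special case.
\end{abstract}

\section{Introduction}

A controller for a safety-critical system has to bring the state to its target without ever violating the bounds placed on it.
One way to meet both demands is to map the admissible region onto the whole space and design the feedback there \cite{guo}.
Portella Delgado and Goel \cite{source} follow this approach for bounds on position and velocity.
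Their main result, \cite[Theorem 1]{source}, states that an explicit feedback renders the whole safe box forward invariant, that the state tends to the target, and that the input tends to zero.

The difficulty is that the Lyapunov function stops decreasing whenever the velocity vanishes, even far from the target.
Must one therefore analyze invariant sets, or can convergence be read directly from the closed-loop equations?
This paper shows that a single integration of those equations, over an interval of length one, is enough.

The proof in \cite{source}, which is the only earlier proof of the theorem that we know, uses the Barbashin--Krasovskii--LaSalle principle \cite{lasalle}.
It introduces a backstepping error, completes a square under a condition on the gains, and prepares the application of the principle with four propositions on an equilibrium and three nested sets.

Two other standard methods handle a semidefinite derivative.
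Barbalat's lemma \cite{farkas} converts integrability into convergence once uniform continuity has been checked.
A small cross term can make the Lyapunov function strict, as is done for port-Hamiltonian systems in \cite{chan}.
Table \ref{tab:comparison} lists what each method requires for the present problem.

\begin{table}[t]
\centering
\caption{Ways of deducing convergence from the energy balance.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\columnwidth}{|p{1.7cm}|X|}
\hline
\textbf{Method} & \textbf{Remaining Work} \\ \hline
Invariance principle &
Prove or cite the invariance of limit sets; find the largest invariant set without dissipation. \\ \hline
Barbalat's lemma &
Prove or cite the lemma; check uniform continuity of two signals and apply it to each. \\ \hline
Cross term &
Construct and differentiate a second function; tune its weight on each sublevel set. \\ \hline
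This paper &
Integrate one equation over a unit interval; compare the energy at the two ends. \\ \hline
\end{tabularx}
\end{table}

The ingredients used here have clear precedents.
The controller is that of \cite{source}, and so is the energy, apart from one constant weight.
Viewing the closed loop as a spring with a damper goes back to Takegaki and Arimoto \cite{takegaki}.
Arguments from a finite dissipation integral are classical; see \cite{artstein,byrnes}.
The closest antecedent of our convergence step is the criterion in Haraux and Jendoubi \cite[Ch.~6]{haraux}, by which a precompact trajectory accumulates only at equilibria if the distance it travels over sliding time intervals tends to zero.
Here the dissipation integral gives that information only for the position, and a comparison of energies replaces it for the velocity.
None of these results is assumed below.

This paper makes two contributions.
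First, it proves all of \cite[Theorem 1]{source} from calculus and the basic existence theorem for differential equations.
Second, it shows at no extra cost that the gain condition can be dropped, that continuous dynamics suffice, and that the drift need only vanish at the target.
The exact model and the nonsingular input matrices are still required.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:analysis} contains the proof.
Section \ref{sec:motivation} explains where the saving comes from.
Section \ref{sec:attitude} treats attitude control, and Section \ref{sec:conclusions} concludes.

\section{Problem Formulation and Preliminaries}
\label{sec:prelim}

\subsection{Notation}

For $q\in\R^n$, $\|q\|$ is the Euclidean norm and $D(q)\isdef\operatorname{diag}(q_1,\dots,q_n)$.
An inequality $|q|<\overline q$ between vectors is read componentwise.

\subsection{System Description}

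Fix $\overline x_1,\overline x_2\in\R^n$ with positive entries and a target $x_{1\rmd}$ with $|x_{1\rmd}|<\overline x_1$.
The plant is
\begin{align}
\dot x_1&=g_1(x_1)x_2, \label{eq:x1}\\
\dot x_2&=f_2(x_1,x_2)+g_2(x_1,x_2)u, \label{eq:x2}
\end{align}
with $x_1,x_2,u\in\R^n$, and the safe set is the open box
\begin{align*}
\SSS\isdef\{(x_1,x_2): |x_1|<\overline x_1,\ |x_2|<\overline x_2\}.
\end{align*}

\begin{assumption}
\label{ass:drift}
$f_2(x_{1\rmd},0)=0$.
\end{assumption}

\begin{assumption}
\label{ass:invert}
On $\SSS$, the functions $f_2,g_1,g_2$ are continuous and the $n\times n$ matrices $g_1,g_2$ are nonsingular.
\end{assumption}

\begin{remark}
\label{rem:ode}
We use one fact about differential equations \cite[Ch.~II]{hartman}.
For a continuous vector field on $\R^N$, every initial state has at least one maximal forward solution, and every bounded maximal forward solution is defined on $[0,\infty)$.
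Uniqueness is not needed.
\end{remark}

\subsection{Sigmoid Maps and Their Integrals}

\begin{definition}
A \emph{sigmoid map} has the form $\psi(y)=[\sigma_1(y_1)\ \cdots\ \sigma_n(y_n)]\T$, where each $\sigma_m\colon\R\to(-1,1)$ is a $C^1$ bijection with $\sigma_m(0)=0$ and $\sigma_m'>0$.
Its \emph{integral} is
\begin{align*}
\SV(y)\isdef\sum_{m=1}^n\int_0^{y_m}\sigma_m(s)\,\rmd s .
\end{align*}
\end{definition}

Thus $\psi$ is a $C^1$ diffeomorphism of $\R^n$ onto $(-1,1)^n$ that fixes the origin, and $\nabla\SV=\psi$.
The $m$th term of $\SV$ is positive for $y_m\ne0$ and is at least $(|y_m|-1)\min\{\sigma_m(1),-\sigma_m(-1)\}$.
Hence $\SV$ is positive definite and radially unbounded.

\section{Controller Analysis}
\label{sec:analysis}

This section recalls the coordinates and the feedback of \cite{source} and then proves the theorem.

\subsection{State Transformation}

Let $\psi_1,\psi_2$ be sigmoid maps with inverses $\phi_1,\phi_2$, and let $\SV$ be the integral of $\psi_2$.
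For $i=1,2$, set
\begin{align*}
\chi_i\isdef D(\overline x_i)^{-1}x_i,
\qquad
z_i\isdef D(\overline x_i)\phi_i(\chi_i).
\end{align*}
The Jacobian $P_i\isdef\partial\phi_i(\chi_i)$ is diagonal with positive diagonal entries.
Since diagonal matrices commute, $\dot z_i=P_i\dot x_i$.

Let $z_{1\rmd}$ be the value of $z_1$ at $x_1=x_{1\rmd}$, and put
\begin{align*}
e\isdef z_1-z_{1\rmd},
\qquad
\zeta\isdef D(\overline x_2)^{-1}z_2 .
\end{align*}
The \emph{lifting} $(x_1,x_2)\mapsto(e,\zeta)$ is a $C^1$ diffeomorphism of $\SSS$ onto $\R^{2n}$ that sends $(x_{1\rmd},0)$ to the origin.
Because $e$ determines $x_1$, we may write
\begin{align*}
\Phi(e)\isdef P_1\,g_1(x_1)D(\overline x_2).
\end{align*}
By Assumption \ref{ass:invert}, $\Phi$ is continuous and nonsingular on $\R^n$.

\subsection{Control Law}

With $\SF_2\isdef P_2f_2$, $\SG_2\isdef P_2g_2$, and gains $k_1,k_2>0$, the feedback of \cite{source} is
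\begin{align}
u=-\SG_2^{-1}\Big[\SF_2+k_2D(\overline x_2)\Phi\T\big(\Phi\psi_2(\zeta)+k_1e\big)\Big].
\label{eq:u}
\end{align}
It is a continuous function on $\SSS$.
Substitute $x_2=D(\overline x_2)\psi_2(\zeta)$ in $\dot z_1=P_1g_1x_2$, and \eqref{eq:u} in $\dot z_2=\SF_2+\SG_2u$.
The closed loop on $\SSS$ is then equivalent, under the lifting, to the system
\begin{align}
\dot e&=\Phi(e)\psi_2(\zeta), \label{eq:e}\\
\dot\zeta&=-k_2\Phi(e)\T(\dot e+k_1e) \label{eq:zeta}
\end{align}
on $\R^{2n}$.

\subsection{Stability Analysis}

The energy
\begin{align*}
V(e,\zeta)\isdef\tfrac12k_1k_2\|e\|^2+\SV(\zeta)
\end{align*}
is continuous, positive definite, and radially unbounded.
Its sublevel sets $\{V\le c\}$, $c>0$, are therefore compact neighborhoods of the origin that shrink to the origin as $c\to0$.
Along a solution, $V(t)$ stands for $V(e(t),\zeta(t))$.

\begin{proposition}[Energy balance]
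\label{prop:balance}
Every maximal solution of \eqref{eq:e}, \eqref{eq:zeta} is bounded and defined on $[0,\infty)$.
Along it, $V(t)$ is nonincreasing and $\int_0^\infty\|\dot e\|^2\,\rmd t<\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:e}, $\psi_2(\zeta)\T\Phi(e)\T=\dot e\T$, so \eqref{eq:zeta} gives
\begin{align}
\dot V=k_1k_2\,e\T\dot e-k_2\,\dot e\T(\dot e+k_1e)=-k_2\|\dot e\|^2 .
\label{eq:balance}
\end{align}
The solution stays in a compact sublevel set of $V$, and so exists for all $t\ge0$ by Remark \ref{rem:ode}.
Since $V\ge0$, integrating \eqref{eq:balance} gives $k_2\int_0^\infty\|\dot e\|^2\,\rmd t\le V(0)$.
\end{proof}

\begin{proposition}[Energy decay]
\label{prop:decay}
Along every maximal solution of \eqref{eq:e}, \eqref{eq:zeta}, $V(t)\to0$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Since $\dot e$ is square integrable and $e$ is bounded, there are times $t_j\to\infty$ and a point $e_*$ such that $\dot e(t_j)\to0$ and $e(t_j)\to e_*$.
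By \eqref{eq:e},
\begin{align*}
\zeta(t_j)=\phi_2\big(\Phi(e(t_j))^{-1}\dot e(t_j)\big)\to0 .
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align}
\int_{t_j}^{t_j+1}\|\dot e\|\,\rmd t
\le\Big(\int_{t_j}^{\infty}\|\dot e\|^2\,\rmd t\Big)^{1/2}\to0,
\label{eq:window}
\end{align}
so $e(t_j+s)\to e_*$ and $\Phi(e(t_j+s))\to\Phi(e_*)$ uniformly in $s\in[0,1]$.
Integrate \eqref{eq:zeta} over $[t_j,t_j+1]$.
The term containing $\dot e$ tends to zero by \eqref{eq:window}, which leaves
\begin{align*}
\zeta(t_j+1)\to p\isdef-k_1k_2\,\Phi(e_*)\T e_* .
\end{align*}
Letting $j\to\infty$ in $V(t_j+1)\le V(t_j)$ gives $V(e_*,p)\le V(e_*,0)$, that is, $\SV(p)\le0$.
Hence $p=0$, and $e_*=0$ because $\Phi(e_*)$ is nonsingular.
Thus $V(t_j)\to0$, and $V(t)\to0$ by monotonicity.
\end{proof}

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:drift} and \ref{ass:invert} hold, let $|x_{1\rmd}|<\overline x_1$, and apply \eqref{eq:u} to \eqref{eq:x1}, \eqref{eq:x2} with any $k_1,k_2>0$.
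Then every initial state in $\SSS$ has a solution.
Every maximal solution that starts in $\SSS$ is defined for all $t\ge0$, remains in a compact subset of $\SSS$, and satisfies
\begin{gather*}
z_1(t)\to z_{1\rmd},\qquad z_2(t)\to0,\qquad u(t)\to0,\\
x_1(t)\to x_{1\rmd},\qquad x_2(t)\to0
\end{gather*}
as $t\to\infty$.
Moreover, $(x_{1\rmd},0)$ is Lyapunov stable, and hence asymptotically stable with region of attraction $\SSS$.
\end{theorem}

\begin{proof}
Solutions of \eqref{eq:e}, \eqref{eq:zeta} exist by Remark \ref{rem:ode}.
By Proposition \ref{prop:balance}, the maximal ones are global and never leave a sublevel set of $V$.
The inverse of the lifting maps these sets onto compact neighborhoods of $(x_{1\rmd},0)$ in $\SSS$ that shrink to this point.
This proves safety and Lyapunov stability.

Proposition \ref{prop:decay} gives $(e,\zeta)\to0$, and with it the limits of $z_1,z_2,x_1,x_2$.
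By continuity of \eqref{eq:u}, $u(t)$ tends to $-g_2(x_{1\rmd},0)^{-1}f_2(x_{1\rmd},0)$, which is zero by Assumption \ref{ass:drift}.
\end{proof}

\begin{remark}
Theorem 1 of \cite{source} is the special case in which $k_2=k_1^{-1}$, the plant is continuously differentiable, the $\sigma_m$ are smooth odd sigmoids of the class considered there, and $f_2$ vanishes exactly when $x_2=0$.
The corollary of \cite{source}, that the invariant set is all of $\SSS$, is included as well.
\end{remark}

\section{Motivation for the Unit-Interval Argument}
\label{sec:motivation}

Equations \eqref{eq:e}, \eqref{eq:zeta} describe a body with position $e$, momentum $\zeta$, and kinetic energy $\SV(\zeta)$, attached to a spring and a damper.
Giving the potential energy the true stiffness $k_1k_2$ and leaving $\dot e$ unexpanded makes the spring terms in \eqref{eq:balance} cancel.
This is what removes the backstepping error, the completed square, and the gain condition.

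The same picture explains Proposition \ref{prop:decay}.
At late times the body hardly moves, so its potential energy hardly changes over a unit of time.
If it were nearly at rest away from the target, the spring would give it a definite momentum during that unit.
Its total energy would then rise, which \eqref{eq:balance} forbids.

One can also finish from \eqref{eq:balance} in a few lines by quoting the invariance principle.
That route rests on the theorem that limit sets are invariant, which is proved by constructing a limiting solution, through continuous dependence on initial data or through the Arzel\`a--Ascoli theorem.
Proposition \ref{prop:decay} needs no limiting solution, since it uses only the two limit points $(e_*,0)$ and $(e_*,p)$, and $p$ is explicit.
Unlike the route through Barbalat's lemma, it does not first establish $\dot e\to0$ and $\dot\zeta\to0$.
One sequence of times suffices because $V$ is monotone.
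The argument is qualitative and gives no rate of convergence; none is asserted in \cite{source} either.

\section{Application to Safe Attitude Control}
\label{sec:attitude}

In the rigid-body example of \cite{source}, $x_1$ is the vector of 3-2-1 Euler angles, $x_2=\omega$ is the angular velocity, and
\begin{align*}
g_1=S(x_1)^{-1},\quad
f_2=-J^{-1}(\omega\times J\omega),\quad
g_2=J^{-1}.
\end{align*}
Here $J$ is the symmetric positive definite inertia matrix and, for roll $\varphi$ and pitch $\theta$,
\begin{align*}
S(x_1)=
\begin{bmatrix}
1&0&-\sin\theta\\
0&\cos\varphi&\sin\varphi\cos\theta\\
0&-\sin\varphi&\cos\varphi\cos\theta
\end{bmatrix}.
\end{align*}
Assumption \ref{ass:drift} holds because $f_2=0$ at $\omega=0$.
Since $\det S=\cos\theta$ and $\SSS$ is open, Assumption \ref{ass:invert} holds whenever the pitch bound is at most $\pi/2$.
For such a bound and any positive gains, Theorem \ref{thm:main} gives safe convergence from every state in $\SSS$ to every commanded attitude inside the angle bounds.

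The weaker drift assumption is useful here.
The drift also vanishes whenever $\omega$ is an eigenvector of $J$, so the rigid body does not satisfy the ``only if'' half of \cite[Assumption 1]{source}.
Theorem \ref{thm:main} confirms that the conclusions drawn there for this example hold nonetheless.

\section{Conclusions}
\label{sec:conclusions}

The safety and stability theorem for constraint-lifting control reduces to two calculations.
The energy balance confines each solution to a compact part of the safe set, and integrating the momentum equation over a unit interval forces the energy to zero.
For an exactly known plant of the form \eqref{eq:x1}, \eqref{eq:x2}, both steps need only continuous dynamics, nonsingular input matrices, and positive gains.
The condition on the drift enters only in the limit of the input.

\end{document}
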